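\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1.05in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\hb}{\hat\beta}
\newcommand{\JS}{\mathrm{JS}}
\DeclareMathOperator{\tr}{tr}

\title{Keeping all the data is inadmissible:\\ The power of downsampling in ridgeless linear regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Discarding random observations is known to lower the risk of ridgeless least squares for certain signal strengths and aspect ratios. We determine what discarding can achieve when the subset may depend on the responses. In the Gaussian linear model with $p$ features, $n\ge p+2$ observations and no leverage equal to one, some downsampling rule beats the full-sample estimator at every parameter value if and only if $p\ge4$. Deleting data thus produces Stein's phenomenon, one dimension later than shrinkage does. For Gaussian features with $p/n\to\phi$, least squares on a single unweighted subset matches the risk function of any estimator whatsoever, up to $(1+o(1))4^{-1/\phi}$ times the full-sample risk as $\phi\to0$. This error is optimal, including the constant. Finally, we find the exact limiting prediction error of a simple deletion rule, which improves on the full sample for every $\phi<1$ and every signal-to-noise ratio.
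\end{abstract}

\tableofcontents

\section{Introduction}

Training sets are now routinely thinned before a model is fitted. The original motive was to save computation, but a model trained on part of the data sometimes predicts better than one trained on all of it \citep{kolossov}. The choice of a subset is therefore a statistical tool, like a penalty or a prior, and one would like to know how strong a tool it is.

We study this in the linear model
\[
Y=X\beta+\varepsilon,\qquad X=(x_1,\dots,x_n)^\top\in\RR^{n\times p}.
\]
For $S\subseteq[n]$, let $(X_S,Y_S)$ consist of the rows in $S$. The downsampled ridgeless estimator is
\[
\hb^S=X_S^+Y_S,
\]
where $(\cdot)^+$ is the pseudoinverse and $\hb^\emptyset=0$. It uses no weights, no penalty and no averaging. We write $\hb=\hb^{[n]}$ for the full-sample estimator.

\citet{chen} computed the limiting risk of such estimators, and of more general sketches, when the sketch is drawn independently of the data. They found that it helps for certain signal-to-noise ratios and aspect ratios, and only by making the problem overparameterized. They proposed to view downsampling as regularization, and asked how it compares with ridge regression and with all other ways of regularizing.

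When $X$ has full column rank, a sketch that ignores $Y$ cannot help for every $\beta$. Either it preserves the rank and the Gauss--Markov theorem applies, or it loses rank and has unbounded bias. Many selection methods do look at the responses, however, and this leads to two questions.
\begin{quote}
\it Can downsampling help no matter what the truth is? How close can it come to the best of all estimators?
\end{quote}
We answer both, for rules that use no validation data and no prior information about $\beta$.
\begin{enumerate}
\item First, we find the critical dimension. For $p\ge4$, on every design with $n\ge p+2$ and all leverages below one, an explicit rule deleting at most one observation has strictly smaller risk than $\hb$ for all $\beta$ and all noise levels. For $p\le3$, no rule dominates $\hb$ (Theorem~\ref{thm:adm}).
\item Second, we find the price of using downsampling as the only regularizer. With Gaussian features and $p/n\to\phi$, every estimator is matched by a downsampling rule, uniformly in the parameters, up to $(1+o(1))4^{-1/\phi}$ times the risk of $\hb$ as $\phi\to0$. A lower bound shows that the exponent and the constant are exact (Theorem~\ref{thm:def}).
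\item Third, the two effects can be had together. One rule dominates $\hb$ everywhere and nearly attains the James--Stein risk everywhere (Corollary~\ref{cor:js}).
\item Fourth, we give a rule that costs two least squares fits and compute its limiting prediction error. It improves on $\hb$ throughout the underparameterized regime without leaving that regime (Theorem~\ref{thm:wedge}).
\end{enumerate}

\subsection{Related work}

\paragraph{Sketching and data selection}
Exact risks of oblivious sketches are given by \citet{dobriban} and \citet{chen}, and sharp worst-case bounds by \citet{epperly}. Averaging infinitely many subsampled fits reproduces ridge regression \citep{patil}, whereas we allow a single fit. \citet{sorscher}, \citet{kolossov} and \citet{driss} exhibit gains from selection guided by a teacher, a surrogate model or target data. \citet{hanneke} and \citet{borodow} ask how well a selected subset can approximate the full-sample fit on worst-case datasets, and \citet{inane} show that the best subset can be statistically hard to identify. To our knowledge, neither domination of the full sample at every parameter value nor a sharp comparison with arbitrary estimators has been obtained before.

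\paragraph{Admissibility}
Among all estimators, least squares is inadmissible exactly when $p\ge3$ \citep{stein,james}. The closest result to our first theorem is due to \citet{kempthorne}. He showed that every variable-selection procedure is admissible among least squares fits, so deleting \emph{columns} never helps uniformly. Deleting \emph{rows} turns out to be different. In the language of \citet{anscombe}, we find rejection rules whose insurance premium is negative. Our proofs use the method of \citet{blyth} in the form developed by \citet{brown}, and the shrinkage direction of \citet{berger}.

\paragraph{Random subset sums}
Random subset sums approximate targets exponentially well \citep{lueker}, which \citet{pensia} used to show that pruning a random network can replace training it. Our second theorem is a counterpart for pruning data. \citet{turner} found the sharp discrepancy of $n$ Gaussian vectors in dimension $o(n)$ by the second moment method. We need a nonzero target in proportional dimension, where that method alone gives an exponentially small probability. We therefore add one coordinate at a time, an idea from the study of the binary perceptron \citep{talagrand,perkins}.

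\paragraph{Paper overview}
Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:adm} treats admissibility, Section~\ref{sec:def} optimal downsampling, and Section~\ref{sec:prac} the practical rule. Section~\ref{sec:conc} discusses what remains open. All proofs are in the appendix.

\section{Preliminaries}\label{sec:pre}

\subsection{Downsampling rules}

\begin{definition}[Downsampling rule]
A downsampling rule is a subset $S\subseteq[n]$ chosen as a measurable function of $(X,Y)$ and of independent randomness. Its estimator is $\hb^S$.
\end{definition}

When $X$ has rank $p$ we write
\[
C=(X^\top X)^{-1},\qquad h_i=x_i^\top Cx_i,\qquad r=Y-X\hb,\qquad s=\|r\|,\qquad \nu=n-p.
\]

\subsection{Out-of-sample prediction risk}

Let $\Sigma\succ0$ be the covariance of a test feature vector, and put $\langle a,b\rangle_\Sigma=a^\top\Sigma b$. For a possibly randomized estimator $\tilde\beta$, the conditional and unconditional risks are
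\[
R_X(\tilde\beta)=\EE\big[\|\tilde\beta-\beta\|_\Sigma^2\mid X\big],\qquad R(\tilde\beta)=\EE\|\tilde\beta-\beta\|_\Sigma^2 .
\]
Both are functions of $\beta$ and of the noise level $\sigma$. We regard $\Sigma$ as part of the loss, so rules may depend on it. We point out when they need not.

\subsection{Assumptions}

\begin{assumption}[Gaussian noise]\label{a:noise}
The noise $\varepsilon\sim\cN(0,\sigma^2I_n)$ is independent of $X$. The parameters $\beta\in\RR^p$ and $\sigma>0$ are deterministic.
\end{assumption}

\begin{assumption}[Gaussian features]\label{a:design}
The $x_i$ are i.i.d.\ $\cN(0,\Sigma)$, and $n\ge p+2$.
\end{assumption}

Section~\ref{sec:adm} uses only Assumption~\ref{a:noise} and treats $X$ as fixed. We place no restriction on the spectrum of $\Sigma$. Under both assumptions, $R(\hb)=\sigma^2p/(n-p-1)$.

\section{Finite samples: Admissibility of the full sample}\label{sec:adm}

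\subsection{Underparameterized regime}

\begin{theorem}[The critical dimension is four]\label{thm:adm}
Suppose Assumption~\ref{a:noise} holds and $X$ has rank $p$.
\begin{enumerate}
\item[(i)] Let $p\le3$ and fix $\sigma$. If a downsampling rule satisfies $R_X(\hb^S)\le R_X(\hb)$ for all $\beta$, then $\hb^S=\hb$ almost surely.
\item[(ii)] Let $p\ge4$, $n\ge p+2$ and $\max_ih_i<1$. There is a downsampling rule with $|S|\ge n-1$ such that
\[
R_X(\hb^S)<R_X(\hb)\qquad\text{for all }\beta\in\RR^p,\ \sigma>0 .
\]
If $\sigma$ is known, $n\ge p+1$ suffices.
\end{enumerate}
\end{theorem}

We now describe the rule. Choose a working covariance $\Omega\succ0$ and define the design constants
\[
v_i=\frac{Cx_i}{\sqrt{1-h_i}},\quad A_1=\sum_i\|x_i\|_{\Omega^{-1}},\quad A_2=\max_i\|v_i\|_\Omega^2,\quad c=\min\Big\{\frac1{2\sqrt\nu},\frac1{A_1A_2(\nu+3)}\Big\}.
\]
From the responses compute
\[
z=\Omega^{-1}X^\top Y,\quad N=(s^2+\|z\|_\Omega^2)^{1/2},\quad a_i=\sqrt{1-h_i}\,x_i^\top z,\quad u_i=\frac{r_i}{s\sqrt{1-h_i}} .
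\]
The standardized residuals $u_i$ have a common law that is free of the parameters. Put $J(t)=\EE[u_1\one\{0<u_1<t\}]$.

\begin{definition}[Single-deletion rule]\label{def:one}
Let $t$ solve $J(t)=c^2s^2/(8N^2)$. Draw the index $i$ with probability $|a_i|/(A_1N)$, and draw none with the remaining probability. Delete observation $i$ if $0<u_i\operatorname{sign}(a_i)<t$.
\end{definition}

\begin{proposition}\label{prop:one}
In the setting of Theorem~\ref{thm:adm}(ii), let $\Lambda=\lambda_{\max}(\Omega^{-1}\Sigma)$. If $\tr(\Omega^{-1}\Sigma)\ge4\Lambda$, the single-deletion rule satisfies
\[
R_X(\hb^S)-R_X(\hb)\le-\frac{\Lambda\sigma^2c^2}{8A_1}\,\EE\Big[\frac{s^3}{N^3}\Bigm|X\Big]<0 .
\]
If $\sigma$ is known, the same holds for all $\nu\ge1$ with $s$ replaced by $\sigma$ throughout.
\end{proposition}

Taking $\Omega=\Sigma$ gives Theorem~\ref{thm:adm}(ii). Taking $\Omega=X^\top X$ gives a rule that uses neither $\Sigma$ nor $\sigma$, and dominates under a trace condition like that of \citet{bock}. This rule deletes an observation whose residual is small and has the same sign as its fitted value.

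The following informal argument explains the number four. Deleting a point with residual at most $t$ moves the estimate by order $t$, and such a point is available with probability of order $t$. A mean shift of order $t^2$ thus costs $t^3$ in variance. So a shift $g$ costs $\|g\|^{3/2}$, where ordinary shrinkage pays $\|g\|^2$. The dual exponent of $3/2$ is $3$, and the energy $\int\|\nabla f\|^2$ that governs classical admissibility is replaced by $\int\|\nabla f\|^3$. A ball has zero capacity for this energy exactly when $p\le3$.

\subsection{Overparameterized regime}

An interpolating fit has no residuals to exploit, and with isotropic loss the phenomenon disappears.

\begin{proposition}\label{prop:over}
Suppose Assumption~\ref{a:noise} holds, $\Sigma=I_p$, and $X$ has rank $n\le p$. Then the conclusion of Theorem~\ref{thm:adm}(i) holds for every $p$.
\end{proposition}

The two regimes combine into a complete classification.

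\begin{corollary}
Suppose Assumption~\ref{a:noise} holds with $\sigma$ known, $\Sigma=I_p$, and any $\min(n,p)$ rows of $X$ are linearly independent. Then keeping all the data is inadmissible among downsampling rules if and only if $4\le p<n$.
\end{corollary}

\section{Proportional regime: Optimal downsampling}\label{sec:def}

\subsection{Comparison with all estimators}

The gain from one deletion is tiny. To measure what unrestricted deletion can do, we let it compete with every estimator.

\begin{definition}[Deficiency]
Let $\delta_n$ be the infimum of all $\delta$ with the following property. For every estimator $\tilde\beta$ there is a downsampling rule $S$ such that
\[
R(\hb^S)\le R(\tilde\beta)+\delta\,R(\hb)\qquad\text{for all }\beta\in\RR^p,\ \sigma>0 .
\]
\end{definition}

Keeping all the data shows that $\delta_n\le1$. The true value is exponentially small in $n/p$.

\begin{theorem}[Deficiency of downsampling]\label{thm:def}
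Suppose Assumptions~\ref{a:noise} and~\ref{a:design} hold.
\begin{enumerate}
\item[(i)] For all $n$ and $p$, $\ \delta_n\ge\big(1-\frac{p+1}n\big)4^{-n/p}$.
\item[(ii)] For every $\eta>0$ there is $\phi_0>0$ such that, if $p/n\to\phi\in(0,\phi_0)$, then
\[
\limsup_{n\to\infty}\delta_n\le(1+\eta)\,4^{-1/\phi}.
\]
\end{enumerate}
\end{theorem}

The competitor may be tuned ridge regression, the lasso, or the Bayes estimator for any prior. For small $\phi$, no method of regularization beats downsampling by more than an exponentially small fraction of the least squares risk. The competitor may also be a constant, which gives
\[
\EE\min_S\|\hb^S-\beta\|_\Sigma^2\le\delta_nR(\hb)\qquad\text{for every }\beta .
\]
Thus the error of the best subset decays exponentially in $n/p$, while that of the full sample decays like $p/n$.

The proof of (ii) shows that subsets of size $n/2+o(n)$ achieve this accuracy. The ratio $1/2$ is the right one: for rules confined to a fixed family of $N$ subsets, the proof of (i) gives $N^{-2/p}$ in place of $4^{-n/p}$.

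The upper bound rests on a stronger statement. Let $T=(X^\top X,X^\top Y,Y^\top Y)$.

\begin{proposition}[Unbiased simulation]\label{prop:sim}
Suppose Assumptions~\ref{a:noise} and~\ref{a:design} hold. For every $\eta\in(0,1)$ there is $\phi_0>0$ such that the following holds for all large $n$ when $p/n\to\phi\in(0,\phi_0)$. If an estimator $\bar\beta=\bar\beta(T)$ always satisfies
\[
\|X(\bar\beta-\hb)\|\le\rho_1s,\qquad\text{where }\rho_1^2=\frac{(1+\eta/2)\phi}{1-\phi},
\]
then there is a downsampling rule, built from $\bar\beta$ without using $\Sigma$ or $\sigma$, with
\[
\EE[\hb^S\mid T]=\bar\beta,\qquad \EE\big[\|X(\hb^S-\bar\beta)\|^2\mid T\big]\le e^{9\eta}\phi\,4^{-1/\phi}s^2 .
\]
\end{proposition}

\subsection{Domination with a large gain}

Let $F=\|X\hb\|^2/s^2$ and $c_n=(p-2)/(n-p+2)$. The positive-part James--Stein estimator is $\hb^{\JS}=(1-c_n/F)_+\hb$. We simulate it when $F$ is moderate and use the single-deletion rule when $F$ is large.

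\begin{corollary}\label{cor:js}
Suppose Assumptions~\ref{a:noise} and~\ref{a:design} hold and $p/n\to\phi$, with $\phi>0$ sufficiently small. For all large $n$ there is a downsampling rule such that, for all $\beta$ and $\sigma$,
\[
R(\hb^S)<R(\hb)\qquad\text{and}\qquad R(\hb^S)\le R(\hb^{\JS})+25\cdot4^{-1/\phi}R(\hb).
\]
\end{corollary}

\section{A practical procedure}\label{sec:prac}

The rules of Section~\ref{sec:def} search over all subsets. A gain of constant order is also available from two least squares fits. Let $\hat Y=X\hb$, fix $\theta\in(0,\pi/2)$, and form $S_\theta$ by deleting every $i$ with
\[
0<\frac{r_i/\|r\|}{\hat Y_i/\|\hat Y\|}<\tan\theta .
\]
To state the limiting error, put $\psi=1-\theta/\pi$, $\mu=(\psi-\phi)/\phi$, and
\begin{gather*}
B=\frac1\pi\begin{pmatrix}\theta+\sin\theta\cos\theta&\sin^2\theta\\ \sin^2\theta&\theta-\sin\theta\cos\theta\end{pmatrix},\qquad A=(I_2-B)(\mu I_2+B)^{-1},\qquad \lambda=-\frac{A_{12}}{A_{11}},\\
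a=(\lambda,1)^\top,\qquad V=\frac{\psi(1-\phi)}{\phi(\psi-\phi)}\,a^\top B(I_2-B)(\mu I_2+B)^{-2}a .
\end{gather*}

\begin{theorem}\label{thm:wedge}
Suppose Assumptions~\ref{a:noise} and~\ref{a:design} hold, $\sigma$ is fixed, $\|\beta\|_\Sigma\to\alpha<\infty$ and $p/n\to\phi\in(0,\psi)$. Then, in probability, $|S_\theta|/n\to\psi$ and
\[
\|\hb^{S_\theta}-\beta\|_\Sigma^2\to\kappa^2\alpha^2+(1-\kappa)^2\frac{\sigma^2\phi}{1-\phi}+\sigma^2V,\qquad \kappa=\lambda\sqrt{\frac{\sigma^2(1-\phi)}{\alpha^2+\sigma^2\phi}} .
\]
For every $\phi\in(0,1)$, $\alpha$ and $\sigma$, this limit is strictly below the full-sample limit $\sigma^2\phi/(1-\phi)$ for all sufficiently small $\theta>0$.
\end{theorem}

The rule shrinks $\hb$ by the factor $1-\kappa$ and adds noise of variance $\sigma^2V$. For example, take $\phi=1/2$, $\alpha=\sigma=1$ and $\Sigma=I_p$. The full-sample limit is $1$, and no sketching size improves on it for the oblivious sketches of \citet[Theorem~3.3]{chen}. With $\theta=0.5$ our rule deletes $16\%$ of the data, and the formula gives about $0.91$.

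\section{Conclusions and Discussions}\label{sec:conc}

Once the subset may depend on the responses, the benefit of downsampling no longer comes from the double descent peak. It is present for clean, well-specified data at every signal strength as soon as $4\le p<n$. When $n/p$ is large, it nearly equals the benefit of any other method.

These results have limits. All of them assume Gaussian noise, and those of Sections~\ref{sec:def} and~\ref{sec:prac} assume Gaussian features. Our rules start from a full-sample fit, so they save no computation. The bounds in Theorem~\ref{thm:def} meet only as $\phi\to0$, and we do not know the deficiency at a fixed $\phi$. We also do not know how small it can be for polynomial-time rules, or whether Proposition~\ref{prop:over} holds for general $\Sigma$.

\newpage
\appendix
\section*{Appendix}

\paragraph{Overview}
Appendices~\ref{app:adm}, \ref{app:def} and~\ref{app:wedge} prove the results of Sections~\ref{sec:adm}, \ref{sec:def} and~\ref{sec:prac}. We write $b=\hb$ and $Z=X\Sigma^{-1/2}$. The letter $K$ denotes a constant that may change from line to line, and ``w.h.p.'' means with probability tending to one. We use four standard facts. In the first two, $G$ is a $k\times l$ standard Gaussian matrix with $k\ge l$.
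\begin{itemize}
\item[(F1)] With probability at least $1-2e^{-t^2/2}$, all singular values of $G$ are within $\sqrt l+t$ of $\sqrt k$ \citep[Theorem~II.13]{davidson}.
\item[(F2)] Let $H=(G^\top G)^{-1}$ and $l/k\to y\in(0,1)$. In probability, $\tr H\to y/(1-y)$, $k\tr H^2\to y/(1-y)^3$ and $k\|H\|\to(1-\sqrt y)^{-2}$ \citep{bai}. The last limit also holds for all moments, because $\PP\{\|G^+\|\ge te\sqrt k/(k-l+1)\}\le t^{-(k-l+1)}$ for $t\ge1$ \citep[Proposition~10.4]{halko}.
\item[(F3)] For a standard Gaussian vector $g$ and Lipschitz $f_1,f_2$, Gaussian interpolation gives $|\mathrm{Cov}(f_1(g^\top x),f_2(g^\top x'))|\le\|f_1'\|_\infty\|f_2'\|_\infty|x^\top x'|$.
\item[(F4)] Given $X$ of rank $p$, $b\sim\cN(\beta,\sigma^2C)$ is independent of $r$, and $s^2\sim\sigma^2\chi^2_\nu$ is independent of $r/s$. Under Assumption~\ref{a:design}, $\Sigma^{1/2}(b-\beta)$ is spherically symmetric, and its squared length is distributed as $\sigma^2\chi_p^2/\chi^2_{n-p+1}$ with independent numerator and denominator.
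\end{itemize}

\section{Proofs for admissibility}\label{app:adm}

Here $X$ is fixed. With $D=\hb^S-b$, the excess risk is
\begin{equation}\label{eq:excess}
R_X(\hb^S)-R_X(b)=\EE\big[\|D\|_\Sigma^2+2\langle b-\beta,D\rangle_\Sigma\big].
\end{equation}

\subsection{Proof of Theorem~\ref{thm:adm}(i)}

Constants may depend on $X$, $\Sigma$ and $\sigma$. For $L>e$ define
\[
f(\beta)=\min\big\{1,(1-\log\|\beta\|/\log L)_+\big\},
\]
and write $\EE_f[\cdot]=\int\EE_\beta[\cdot]f(\beta)^3d\beta$. Let $m(b)=\EE[\beta\mid b]-b$ under the prior proportional to $f^3$. Integration by parts gives
\begin{equation}\label{eq:score}
m(b)=3\sigma^2C\,\EE[\nabla f(\beta)/f(\beta)\mid b].
\end{equation}
The law of $D$ given $b$ does not depend on $\beta$. So if \eqref{eq:excess} is nonpositive for all $\beta$, then $\EE_f[\|D\|_\Sigma^2-2\langle m,D\rangle_\Sigma]\le0$. For $x,a\ge0$, the quantity $x^2/2-2ax$ is at least $-2a^2$, and it is negative only if $0<x<4a$. Therefore
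\begin{equation}\label{eq:blyth}
\EE_f\|D\|_\Sigma^2\le4\sum_{U\subseteq[n]}\EE_f\Big[\|m\|_\Sigma^2\,\PP\big(0<\|D_U\|_\Sigma<4\|m\|_\Sigma\bigm|b\big)\Big],
\end{equation}
where $D_U=\hb^U-b=(X_U^+X_U-I_p)b+X_U^+r_U$.

Fix $U$. If $X_U^+r_U$ is not almost surely zero, then given $b$ some coordinate of $D_U$ is normal with a fixed positive variance. The probability in \eqref{eq:blyth} is then at most $K\|m\|$. Otherwise $D_U$ is a fixed matrix times $b$. If that matrix is zero, so is the probability. If not, let $\ell_U$ be one of its nonzero rows, normalized to unit length. The event implies $|\ell_U^\top b|\le K\|m\|$, so its indicator is at most $\one\{|\ell_U^\top b|\le1\}+K\|m\|$.

Insert these bounds in \eqref{eq:blyth}, apply Jensen's inequality to \eqref{eq:score}, and use $f\le1$:
\[
\EE_f\|D\|_\Sigma^2\le K\int\|\nabla f\|^3d\beta+K\sum_{\ell_U}\int\|\nabla f\|^2\,\PP_\beta(|\ell_U^\top b|\le1)\,d\beta .
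\]
We have $\|\nabla f\|=\one\{1<\|\beta\|<L\}/(\|\beta\|\log L)$. Since $p\le3$, the first integral is at most $K(\log L)^{-3}\int_1^L\rho^{p-4}d\rho\le K(\log L)^{-2}$.

In the second integral write $\beta=t\ell_U+\beta'$ with $\beta'\perp\ell_U$. The probability depends only on $t$ and has integral $2$. Also
\[
\|\nabla f\|^2\le\frac{2\cdot\one\{\|\beta'\|<L\}}{(1+\|\beta'\|^2)\log^2L},
\]
and $\beta'$ ranges over a space of dimension at most two. So the second integral is at most $K/\log L$.

Because $f=1$ on the unit ball, letting $L\to\infty$ gives $\int_{\|\beta\|\le1}\EE_\beta\|D\|_\Sigma^2d\beta=0$. The laws of $Y$ are mutually absolutely continuous, so $D=0$ almost surely for every $\beta$. \qed

\subsection{Proof of Proposition~\ref{prop:one} and Theorem~\ref{thm:adm}(ii)}

\paragraph{The rule is well defined}
Cauchy--Schwarz gives $\sum_i|a_i|\le A_1N$. Each $u_i$ is independent of $(b,s)$ and is distributed as a coordinate of a uniform unit vector in $\RR^\nu$. Its density is $k_\nu(1-u^2)^{(\nu-3)/2}$ with $k_\nu\ge1/\pi$, which exceeds $1/4$ on $[0,1/(2\sqrt\nu)]$. Hence $J(t)\ge t^2/8$ on that interval. The threshold therefore exists and satisfies $t\le cs/N$.

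\paragraph{Moments of the move}
Deleting observation $i$ changes $b$ by $-Cx_ir_i/(1-h_i)=-su_iv_i$. The quantities $z$, $N$, $a_i$ and $t$ are functions of $(b,s)$, and $\sum_ia_iv_i=z$. By the symmetry of $u_i$,
\[
\EE[D\mid b,s]=-\frac{sJ(t)}{A_1N}\,z=-\frac{c^2s^3}{8A_1}\,\frac z{N^3},\qquad
\EE[\|D\|_\Sigma^2\mid b,s]\le\Lambda A_2s^2\,tJ(t)\le\frac{\Lambda A_2c^3}8\,\frac{s^5}{N^3}.
\]

\paragraph{The risk}
Since $z=\Omega^{-1}C^{-1}b$, the Jacobian of $z/N^3$ with respect to $b$ is $(N^{-3}\Omega^{-1}-3N^{-5}zz^\top)C^{-1}$. Gaussian integration by parts yields
\[
\EE\Big[\frac{\langle b-\beta,z\rangle_\Sigma}{N^3}\Bigm|s\Big]
=\sigma^2\EE\Big[\frac{\tr(\Omega^{-1}\Sigma)}{N^3}-\frac{3\|z\|_\Sigma^2}{N^5}\Bigm|s\Big]
\ge\Lambda\sigma^2\EE[N^{-3}\mid s],
\]
where we used $\|z\|_\Sigma^2\le\Lambda N^2$ and the trace condition. The chi-square identity $\EE[s^2k(s)]=\sigma^2\EE[\nu k(s)+sk'(s)]$, applied given $b$ to $k=s^3/N^3$, gives
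\[
\EE[s^5/N^3]\le(\nu+3)\sigma^2\EE[s^3/N^3].
\]
So \eqref{eq:excess} is at most
\[
-\frac{\Lambda\sigma^2c^2}{8A_1}\big\{2-cA_1A_2(\nu+3)\big\}\EE[s^3/N^3],
\]
and the braces are at least $1$ by the choice of $c$.

If $s$ is replaced by $\sigma$, then $u_i\sim\cN(0,1)$, whose density also exceeds $1/4$ on $[0,1/2]$. The chi-square step becomes trivial and the rest is unchanged. Finally, for $\Omega=\Sigma$ the trace condition reads $p\ge4$. \qed

\subsection{Proof of Proposition~\ref{prop:over}}

Here $Y=Xb$, so $\hb^S=X_S^+X_Sb$ is an orthogonal projection of $b$, and $b^\top D=-\|D\|^2$. Under the prior $\cN(0,3\sigma^2(X^\top X)^+)$, the posterior mean of $\beta$ is $3b/4$. The prior average of \eqref{eq:excess} is therefore $\EE[\|D\|^2+b^\top D/2]=\EE\|D\|^2/2$. If this is nonpositive, then $D=0$ almost surely, and absolute continuity extends this to every $\beta$. \qed

\section{Proofs for optimal downsampling}\label{app:def}

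\subsection{Proof of Theorem~\ref{thm:def}(i)}

Constant estimators show that $\delta_nR(b)\ge\EE\min_S\|\hb^S-\beta\|_\Sigma^2$ for every $\beta$. Take $\beta=te_1$ and let $t\to\infty$. If $|S|<p$, the row space of $X_S$ almost surely does not contain $e_1$, so the loss of $\hb^S$ tends to infinity. If $|S|\ge p$, then $\hb^S-\beta=b-\beta+X_S^+r_S$, which does not depend on $t$. By Fatou's lemma,
\[
\delta_nR(b)\ge\EE\min_{|S|\ge p}\|b-\beta+X_S^+r_S\|_\Sigma^2 .
\]
We now use Shannon's lower bound for quantization. Condition on $(X,r)$. The vector $\xi=\Sigma^{1/2}(b-\beta)\sim\cN(0,\sigma^2(Z^\top Z)^{-1})$ is being approximated by the nearest of at most $2^n$ fixed points. Let $\hat\xi$ be that point and $\mathcal E$ the mean squared error. With $\mathrm h$ denoting differential entropy,
\[
\mathrm h(\xi)-n\log2\le\mathrm h(\xi\mid\hat\xi)\le\mathrm h(\xi-\hat\xi)\le\frac p2\log\frac{2\pi e\mathcal E}p .
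\]
Hence $\mathcal E\ge p\sigma^24^{-n/p}\det(Z^\top Z)^{-1/p}\ge p^2\sigma^24^{-n/p}/\tr(Z^\top Z)$. Jensen's inequality gives $\EE\mathcal E\ge\sigma^2(p/n)4^{-n/p}$. Divide by $R(b)=\sigma^2p/(n-p-1)$. \qed

\subsection{Two lemmas on signed sums}

Let $\mathsf n_v$ be the $\cN(0,v)$ density. For $\gamma\in(0,1]$ and $\tau^2\le2$ put
\[
\ell(y)=\mathsf n_\gamma(y-\tau)/\mathsf n_{1+\gamma}(\tau).
\]
Then $\EE\,\ell(g^\top x)=1$ for every unit vector $x$ and $g\sim\cN(0,I_n)$. The first lemma says that this weight costs little, on the logarithmic scale, for any measure with small overlaps.

\begin{lemma}\label{lem:step}
Let $\mu$ be a finitely supported probability measure on the unit sphere of $\RR^n$, and let $L_\mu=\log\int\ell(g^\top x)\,d\mu(x)$. Then $\EE L_\mu^2\le K(\gamma)$. For each $\kappa\in(0,1/6]$ there is $\vartheta>0$, depending only on $\gamma$ and $\kappa$, such that
\[
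\mu^{\otimes2}(x^\top x'>\kappa)\le\vartheta\quad\Longrightarrow\quad\EE L_\mu\ge-10\kappa .
\]
\end{lemma}

\begin{proof}
Constants $K$ depend only on $\gamma$. The function $\ell$ is bounded, and Jensen's inequality gives $L_\mu\ge-K-K\int(g^\top x)^2d\mu$. This proves the moment bound.

Fix $\lambda\in(0,1/2)$. The matrix $\int xx^\top d\mu$ has trace one. Let $\Pi$ project onto its eigenvectors with eigenvalue above $\lambda$. Then $\Pi$ has rank at most $1/\lambda$, and
\begin{equation}\label{eq:tail}
\iint\{x^\top(I_n-\Pi)x'\}^2d\mu\,d\mu\le\lambda .
\end{equation}
Partition the unit ball of the range of $\Pi$ into at most $N_0=N_0(\lambda,\kappa)$ cells of diameter at most $\kappa$. Let $B_k$ be the set of $x$ with $\|\Pi x\|^2>3\kappa$ and $\Pi x$ in cell $k$. Draw $x,x'$ independently from $\mu(\cdot\mid B_k)$. Then $x^\top\Pi x'>2\kappa$, and $\EE\,x^\top(I_n-\Pi)x'\ge0$. So $\EE\,x^\top x'>2\kappa$, and $x^\top x'>\kappa$ with probability at least $\kappa$. The hypothesis now gives $\kappa\sum_k\mu(B_k)^2\le\vartheta$. With $\vartheta=\kappa\lambda^2/N_0$, Cauchy--Schwarz yields $\mu(\|\Pi x\|^2>3\kappa)\le\lambda$.

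Let $\mu'$ be $\mu$ conditioned on $\|\Pi x\|^2\le3\kappa$, and let $\Phi=e^{L_{\mu'}}$. Then $L_\mu\ge\log\Phi+\log(1-\lambda)$. Define
\[
\bar\Phi=\EE[\Phi\mid\Pi g]=\int\frac{\mathsf n_{1+\gamma-\|\Pi x\|^2}(g^\top\Pi x-\tau)}{\mathsf n_{1+\gamma}(\tau)}\,d\mu'(x).
\]
Moving the logarithm inside the integral and evaluating the Gaussian expectation,
\[
\EE\log\bar\Phi\ge-\max_{0\le a\le3\kappa}\frac{a\{1+\tau^2/(1+\gamma)\}}{2(1+\gamma-a)}\ge-9\kappa .
\]
By (F3), applied given $\Pi g$, and by \eqref{eq:tail}, we have $\EE(\Phi-\bar\Phi)^2\le K\sqrt\lambda$. Both $\log\Phi$ and $\log\bar\Phi$ have second moment at most $K$, because $\EE[\log\Phi\mid\Pi g]\le\log\bar\Phi\le K$. Splitting according to whether $\min(\Phi,\bar\Phi)\ge e^{-M}$ gives
\[
\EE|\log\Phi-\log\bar\Phi|\le Ke^M\lambda^{1/4}+K/M\qquad\text{for all }M>0.
\]
Choose $M$ and then $\lambda$ so that this bound plus $|\log(1-\lambda)|$ is at most $\kappa$.
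\end{proof}

\begin{lemma}\label{lem:sum}
For every $\eta\in(0,1)$ there is $\phi_0>0$ with the following property. Let $p/n\to\phi\in(0,\phi_0)$ and fix $\tau$ with $\tau^2\le1+\eta$. Let $w$ be a uniform unit vector in $\RR^n$, and let $G$ be an independent $p\times n$ standard Gaussian matrix. Then w.h.p.\ there are signs $\xi_i\in\{\pm1\}$ such that $x=(\xi_iw_i)_{i\le n}$ and $S=\{i:\xi_i=1\}$ satisfy
\[
|w^\top x|\le n^{-1/3},\qquad\|Gx-\tau\sqrt p\,e_p\|^2\le e^{7\eta}4^{-1/\phi}p,\qquad\sigma_{\min}(G_S)\ge(2^{-1/2}-4\phi^{1/4})\sqrt n .
\]
Here $G_S$ consists of the columns in $S$, and $\sigma_{\min}$ is the $p$-th singular value.
\end{lemma}

\begin{proof}
After rotating $\RR^p$, we may replace $\sqrt p\,e_p$ by the all-ones vector. Put $\kappa=\phi^{1/4}$ and $\gamma=e^{6\eta}4^{-1/\phi}$. All inequalities below hold for $\phi$ small in terms of $\eta$, and then for $n$ large.

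\emph{Step 1: the candidates.} By the law of large numbers, w.h.p.\ $\sum_iw_i^4\le4/n$ and the smallest $\lceil\phi^2n\rceil$ of the $w_i^2$ sum to more than $\phi^7$. Indeed, the limit of that sum is asymptotic to $\pi\phi^6/6$ as $\phi\to0$. Condition on such a $w$.

Let $\cX$ be the set of vectors $x=(\xi_iw_i)$ with $|\sum_i\xi_i|\le n^{2/3}$ and $|w^\top x|\le n^{-1/3}$. Chebyshev's inequality gives $|\cX|\ge2^{n-1}$. For each $x\in\cX$,
\begin{equation}\label{eq:counts}
\#\{x'\in\cX:x^\top x'>\kappa\}\le2^ne^{-n\kappa^2/8},\qquad
\#\{x'\in\cX:x^\top x'>1-\phi^7\}\le e^{\phi^{3/2}n}.
\end{equation}
The first bound is Hoeffding's inequality. The second holds because such an $x'$ differs from $x$ in fewer than $\phi^2n$ signs.

Let $g_1,\dots,g_p$ be the rows of $G$. For $0\le j\le p$ define
\[
\Lambda_j(x)=\frac1{|\cX|}\prod_{k\le j}\ell(g_k^\top x),\qquad\cZ_j=\sum_{x\in\cX}\Lambda_j(x),\qquad\mu_j=\Lambda_j/\cZ_j .
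\]

\emph{Step 2: intermediate overlaps.} Let $0\le x^\top x'\le1-\phi^7$ and $\varrho=x^\top x'/(1+\gamma)$. Evaluating a bivariate normal density at $(\tau,\tau)$ gives
\[
\EE\,\ell(g^\top x)\ell(g^\top x')=\frac1{\sqrt{1-\varrho^2}}\exp\Big\{\frac{\tau^2}{1+\gamma}\cdot\frac\varrho{1+\varrho}\Big\}\le e\,\phi^{-7/2}.
\]
By \eqref{eq:counts}, the sum in the next display has mean at most $2e^{-n\kappa^2/8}(e\phi^{-7/2})^p\le e^{-2p}$, since $n\kappa^2\sim p/\sqrt\phi$. Markov's inequality and a union bound show that w.h.p., for all $j$,
\begin{equation}\label{eq:mid}
\sum_{\kappa<x^\top x'\le1-\phi^7}\Lambda_j(x)\Lambda_j(x')\le e^{-p}.
\end{equation}

\emph{Step 3: typical candidates.} Put $t_k=(g_k^\top x-\tau)/\sqrt\gamma$, and call $x$ \emph{$j$-typical} if $|\sum_{k\le j}t_k^2-j|\le\eta p$. Tilt the law of $G$ by the density $|\cX|\Lambda_j(x)$. Then $t_1,\dots,t_j$ are i.i.d.\ normal with mean $-\tau\sqrt\gamma/(1+\gamma)$ and variance $1/(1+\gamma)$, so $|\EE t_k^2-1|\le2\gamma\le\eta/2$. By Bernstein's inequality, $x$ fails to be $j$-typical with tilted probability at most $2e^{-2c_0\eta^2p}$, where $c_0>0$ is absolute. Hence w.h.p., for all $j$,
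\begin{equation}\label{eq:atyp}
\sum_{x\text{ not $j$-typical}}\Lambda_j(x)\le e^{-c_0\eta^2p}.
\end{equation}
If $x$ is $j$-typical, the definition of $\ell$ gives
\[
\log\{|\cX|\Lambda_j(x)\}\le\frac j2\Big\{\log\frac{1+\gamma}\gamma+\tau^2-1\Big\}+\frac{\eta p}2\le\frac{p\log2}\phi-2\eta p+\frac{\gamma p}2 .
\]
Since $p/\phi=n+o(n)$ and $|\cX|\ge2^{n-1}$,
\begin{equation}\label{eq:atom}
\Lambda_j(x)\le e^{-\eta p}\qquad\text{for $j$-typical }x .
\end{equation}

\emph{Step 4: adding the rows.} Given $g_1,\dots,g_j$, the increment $L_j=\log(\cZ_{j+1}/\cZ_j)$ has the law of $L_{\mu_j}$ in Lemma~\ref{lem:step}. Let $\bar L_j$ be its conditional mean. The moment bound and Doob's inequality show that w.h.p.
\begin{equation}\label{eq:mart}
\max_{j\le p}\Big|\sum_{k<j}(L_k-\bar L_k)\Big|\le\kappa p .
\end{equation}
On the event where \eqref{eq:mid}, \eqref{eq:atyp} and \eqref{eq:mart} hold, we prove by induction that $\cZ_j\ge e^{-11\kappa p}$ for all $j\le p$. We have $\cZ_0=1$. Suppose the bound holds up to $j$, and let $k\le j$. Split the pairs with $x^\top x'>\kappa$ into those with intermediate overlap, those with $x'$ not $k$-typical, and the rest. By \eqref{eq:counts}--\eqref{eq:atom},
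\[
\mu_k^{\otimes2}(x^\top x'>\kappa)\le e^{22\kappa p-p}+e^{11\kappa p-c_0\eta^2p}+e^{11\kappa p+\phi^{3/2}n-\eta p}.
\]
For small $\phi$ the right side tends to zero, so it is eventually below $\vartheta(\gamma,\kappa)$. Lemma~\ref{lem:step} gives $\bar L_k\ge-10\kappa$ for all $k\le j$. Now \eqref{eq:mart} gives $\log\cZ_{j+1}\ge-11\kappa p$.

\emph{Step 5: the singular value.} Call $x$ \emph{degenerate} if
\[
\sigma_{\min}\big((G-Gxx^\top)_S\big)<(2^{-1/2}-3\kappa)\sqrt n .
\]
By (F1), applied to $G_S^\top$ and to $Gx$, this has probability at most $4e^{-\kappa^2n/2}\le e^{-2p}$. The event is independent of $Gx$, and hence of $\Lambda_p(x)$. So w.h.p.\ the degenerate candidates contribute at most $e^{-p}$ to $\cZ_p$.

Since $\cZ_p\ge e^{-11\kappa p}>e^{-p}+e^{-c_0\eta^2p}$, some $x$ is $p$-typical and not degenerate. It satisfies $\sum_k(g_k^\top x-\tau)^2\le(1+\eta)\gamma p\le e^{7\eta}4^{-1/\phi}p$. In particular $\|Gx\|\le\kappa\sqrt n$, which gives the bound on $\sigma_{\min}(G_S)$.
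\end{proof}

\subsection{Proof of Proposition~\ref{prop:sim}}\label{app:sim}

\paragraph{Canonical form}
Put $M=(X^\top X)^{1/2}$, $Q=XM^{-1}$ and $q=r/s$. Multiplying $[X,Y]$ on the left by an orthogonal matrix preserves its law, fixes $T$, and rotates $[Q,q]$. Hence $[Q,q]$ is a uniform orthonormal $(p+1)$-frame, independent of $T$. Almost surely, for all $|S|\ge p$,
\begin{equation}\label{eq:canon}
M(\hb^S-b)=s\,d_S,\qquad d_S=Q_S^+q_S .
\end{equation}

\paragraph{Hitting one target}
Let $\rho_2^2=(1+\eta)\phi/(1-\phi)$ and fix $\rho\in[0,\rho_2]$. We claim that w.h.p.
\begin{equation}\label{eq:hit}
\min_{|S|\ge p}\|d_S-\rho e_p\|^2\le e^{8\eta}\phi\,4^{-1/\phi}.
\end{equation}
Let $\omega=(1+\rho^2)^{1/2}$ and $w=(q-\rho Qe_p)/\omega$. Let $W$ be $Q$ with its last column replaced by $(Qe_p+\rho q)/\omega$. Then $[w,W]$ is a uniform frame, $\|Q-W\|\le\rho$, and $\omega Qe_p=We_p-\rho w$.

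For $x$ and $S$ related as in Lemma~\ref{lem:sum}, the vector $(w+x)/2$ equals $w$ on $S$ and vanishes elsewhere. Hence
\[
d_S-\rho e_p=\omega(Q_S^\top Q_S)^{-1}Q^\top(w+x)/2 .
\]
Computing the last coordinate separately and using $W^\top w=0$, we obtain
\begin{equation}\label{eq:resid}
\|d_S-\rho e_p\|\le\frac{\omega\,\|\zeta\|}{2\sigma_{\min}(Q_S)^2},\qquad\zeta=W^\top x-\rho(1+w^\top x)e_p .
\end{equation}

Realize $W$ by applying Gram--Schmidt to $w$ followed by the rows of an independent Gaussian matrix $G$. Then $G(I_n-ww^\top)=LW^\top$, where $L$ is lower triangular and $L_{pp}^2\sim\chi^2_{n-p}$. By (F1), w.h.p.\ the singular values of $L/\sqrt n$ are within $2\sqrt\phi$ of $1$, and $\|Gw\|\le2\sqrt p$.

Take $x$ from Lemma~\ref{lem:sum} with $\tau=\rho\sqrt{(1-\phi)/\phi}$. Since $Le_p=L_{pp}e_p$,
\[
L\zeta=Gx-(w^\top x)Gw-\rho(1+w^\top x)L_{pp}e_p=Gx-\tau\sqrt p\,e_p+o_P(\sqrt n).
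\]
Moreover $LW_S^\top=G_S-Gw\,w_S^\top$, so
\[
\sigma_{\min}(Q_S)\ge\frac{\sigma_{\min}(G_S)-\|Gw\|}{\|L\|}-\rho\ge2^{-1/2}-K\phi^{1/4}
\]
with $K$ absolute. The bound in \eqref{eq:resid} is therefore at most $(1+K\phi^{1/4})e^{7\eta/2}\sqrt\phi\,2^{-1/\phi}+o_P(1)$. This proves \eqref{eq:hit} for small $\phi$.

\paragraph{Removing the bias}
For $v\in\RR^p$, let $d(v)$ be the point of $\{d_S:|S|\ge p\}$ nearest to $v$, with ties broken by a fixed ordering of the subsets. Replacing $Q$ by $QO^\top$, for $O$ orthogonal, replaces every $d_S$ by $Od_S$. So $d(Ov)$ has the law of $Od(v)$. There are thus scalar functions $m$ and $\mathcal E$ such that, for every unit vector $u$,
\[
\EE\,d(\rho u)=m(\rho)u,\qquad\EE\|d(\rho u)-\rho u\|^2=\mathcal E(\rho)^2,\qquad|m(\rho)-\rho|\le\mathcal E(\rho).
\]
Since $d_{[n]}=0$, we have $m(0)=0$ and $\|d(\rho u)-\rho u\|\le\rho$. The distance to a set is $1$-Lipschitz, so $\mathcal E$ is $1$-Lipschitz. Bounded convergence and \eqref{eq:hit} now give
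\[
\bar{\mathcal E}:=\sup_{\rho\le\rho_2}\mathcal E(\rho)\le e^{4\eta}\sqrt\phi\,2^{-1/\phi}+o(1).
\]
In particular, $m(\rho_2)>\rho_1$ for small $\phi$ and large $n$.

Given $T$, write $M(\bar\beta-b)/s=\rho u$ with $\rho\le\rho_1$. Take the first consecutive points $\rho',\rho''$ of the grid $\{k\rho_2/n:0\le k\le n\}$ with $m(\rho')\le\rho<m(\rho'')$. Select the subset that defines $d(\rho'u)$ or the one that defines $d(\rho''u)$, with the probabilities that make $\EE[d_S\mid T]=\rho u$. The mean minimizes the mean squared deviation, so for large $n$
\[
\EE[\|d_S-\rho u\|^2\mid T]\le\EE[\|d_S-\rho'u\|^2\mid T]\le(\bar{\mathcal E}+\rho_2/n)^2\le e^{9\eta}\phi\,4^{-1/\phi}.
\]
By \eqref{eq:canon}, this is the assertion. \qed

\subsection{Proof of Theorem~\ref{thm:def}(ii)}

Let $\tilde\beta$ be any estimator. Let $\beta^*$ be its $\|\cdot\|_\Sigma$-projection onto the ellipsoid $\mathcal K=\{v:\|X(v-b)\|\le\rho_1s\}$, and put $\bar\beta=\EE[\beta^*\mid T]$. The law of the data given $T$ is free of the parameters by the canonical form, so $\bar\beta$ is an estimator. It lies in $\mathcal K$ by convexity.

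If $\beta\in\mathcal K$, the projection does not increase the loss. The event $\beta\notin\mathcal K$ has probability $\PP(\chi_p^2>\rho_1^2\chi_\nu^2)\to0$, and on it
\[
\|\beta^*-\beta\|_\Sigma^2\le4\|X(b-\beta)\|^2/\lambda_{\min}(Z^\top Z).
\]
The right side, divided by $\sigma^2$, has a parameter-free law and is bounded in $L^2$ by (F2). With Jensen's inequality, $R(\bar\beta)\le R(\tilde\beta)+\sigma^2o(1)$, uniformly in $\tilde\beta$, $\beta$ and $\sigma$.

Let $\Xi=s^2/\lambda_{\min}(Z^\top Z)$. The rule of Proposition~\ref{prop:sim} is conditionally unbiased for $\bar\beta$, so
\begin{equation}\label{eq:cond}
\EE[\|\hb^S-\beta\|_\Sigma^2\mid T]\le\|\bar\beta-\beta\|_\Sigma^2+e^{9\eta}\phi\,4^{-1/\phi}\,\Xi .
\end{equation}
By (F2) and (F4), $\EE\,\Xi/\sigma^2\to(1-\phi)/(1-\sqrt\phi)^2$. Dividing by $R(b)$ gives $\limsup_n\delta_n\le e^{9\eta}(1+\sqrt\phi)^24^{-1/\phi}$. Since $\eta$ is arbitrary, the theorem follows. \qed

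\subsection{Proof of Corollary~\ref{cor:js}}

Put $R_0=\phi/(1-\phi)$ and $F_0=R_04^{1/\phi}/10$. Rule~1 is the single-deletion rule with $\Omega=\Sigma$. Rule~2 is given by Proposition~\ref{prop:sim} with $\bar\beta=\hb^{\JS}$ and $e^{9\eta}=2$. That proposition applies because $\|X(\hb^{\JS}-b)\|^2\le c_ns^2$. We use Rule~2 if $F\le F_0$ and Rule~1 otherwise. By scale invariance, take $\sigma=1$, and write $\alpha=\|\beta\|_\Sigma$.

Let $\Delta_1$, $\Delta_2$ and $\Delta_{\JS}$ be the conditional expectations given $T$ of the three losses, minus the loss of $b$. Since $A_1\sqrt{A_2}\ge\sum_ix_i^\top v_i\ge p$, Rule~1 moves $b$ by at most $sc\sqrt{A_2}\le s/(p\nu)$ in $\Sigma$-norm. Hence $\Delta_1\to0$ in $L^2$, and by (F2), (F4) and \eqref{eq:cond} the other two are bounded in $L^2$. All of this is uniform in $\beta$.

\paragraph{Domination}
The excess risk of the combined rule is
\begin{equation}\label{eq:patch}
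\EE\Delta_1+\EE[(\Delta_2-\Delta_1)\one\{F\le F_0\}].
\end{equation}
By (F1), w.h.p.\ and uniformly in $\beta$, we have $\max_ih_i\le1/2$, $A_1\le n^2$, $A_2\le1$ and $s/N\ge1/\{n(1+\alpha)\}$. Proposition~\ref{prop:one} then gives $\EE\Delta_1\le-n^{-12}(1+\alpha)^{-3}$ for large $n$. We show that the second term of \eqref{eq:patch} cannot offset this.

Note that $1+F=\|Y\|^2/s^2$ and $\|Y\|^2\sim(1+\alpha^2)\chi_n^2$. If $F\le F_0$, then $\|Y\|^2\le\alpha n$ or $s^2\ge\alpha n/(1+F_0)$. Chernoff's bound gives $\PP(F\le F_0)\le2\alpha^{-n/4}$ for $\alpha\ge\alpha_0$, where $\alpha_0=\alpha_0(\phi)\ge2$. For such $\alpha$, the second term of \eqref{eq:patch} is at most $K\alpha^{-n/8}$.

Now let $\alpha\le\alpha_0$ and fix a small $\epsilon>0$. By (F1) and (F4), outside an event of probability $e^{-c_1n}$ with $c_1=c_1(\phi,\epsilon)>0$, we have $\Xi\le2$, $s^2\le2n$, and
\[
\Big|F-\frac{\alpha^2+\phi}{1-\phi}\Big|\le\epsilon,\qquad\big|\|b-\beta\|_\Sigma^2-R_0\big|\le\epsilon,\qquad|\langle b-\beta,\beta\rangle_\Sigma|\le\epsilon .
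\]
Put $\kappa=\phi/(\alpha^2+\phi)$. Under these bounds $\Delta_1=o(1)$, and for large $n$
\[
\Delta_{\JS}=\kappa^2(\alpha^2+R_0)-2\kappa R_0+O(\epsilon)\le-\kappa R_0+O(\epsilon).
\]
If also $F\le F_0$, then $\kappa\ge9\cdot4^{-1/\phi}$. By \eqref{eq:cond}, $\Delta_2\le\Delta_{\JS}+4R_04^{-1/\phi}$, so $\Delta_2<\Delta_1$ when $\epsilon$ is small enough. The second term of \eqref{eq:patch} is therefore at most $Ke^{-c_1n/2}$. In both ranges of $\alpha$, \eqref{eq:patch} is negative for all $n$ beyond a threshold that does not depend on $\beta$.

\paragraph{Comparison with James--Stein}
By \eqref{eq:cond}, the event $F\le F_0$ contributes at most $4R_04^{-1/\phi}$ to $R(\hb^S)-R(\hb^{\JS})$. On $F>F_0$, with $\hat\kappa=\min(1,c_n/F)$,
\[
-\Delta_{\JS}\le\frac{2c_n}{F_0}\|b-\beta\|_\Sigma^2+2\hat\kappa\,|\langle b-\beta,\beta\rangle_\Sigma| .
\]
The mean of the first term tends to $20R_04^{-1/\phi}$. The second term vanishes if $\alpha=0$. Otherwise, $\hat\kappa\alpha\le\sqrt{c_n\Xi}+\|b-\beta\|_\Sigma$ is bounded in $L^2$, and $\EE\langle b-\beta,\beta/\alpha\rangle_\Sigma^2=1/(n-p-1)$. So its mean is $o(1)$ uniformly in $\beta$. Adding these bounds completes the proof. \qed

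\section{Proof of Theorem~\ref{thm:wedge}}\label{app:wedge}

We use the canonical form of Appendix~\ref{app:sim} and write $S=S_\theta$. All limits are in probability.

\paragraph{The deleted set}
Let $u=Mb/\|\hat Y\|$ and $U=[Qu,q]=[\hat Y/\|\hat Y\|,\,r/s]$. The set $S$ is a function of the uniform $2$-frame $U$. We may realize $\sqrt n\,U$ as a standard Gaussian $n\times2$ matrix times $I_2+o_P(1)$. The deleted rows are those in a double wedge of angle $\theta$. Let $\Pi$ be the coordinate projection onto $S^c$. The law of large numbers gives $|S|/n\to\psi$ and
\[
B_n:=U^\top\Pi U\to\frac2\pi\int_0^\theta(\cos t,\sin t)^\top(\cos t,\sin t)\,dt=B,\qquad0\prec B\prec I_2 .
\]

\paragraph{The refit}
The matrix $U'=(\Pi U-UB_n)\{B_n(I_2-B_n)\}^{-1/2}$ has orthonormal columns orthogonal to $U$. The orthogonal complement of $U$ splits into three orthogonal parts: the range of $U'$, the vectors supported on $S$, and the vectors supported on $S^c$. Their dimensions are $2$, $|S|-2$ and $|S^c|-2$.

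Given $T$ and $U$, the space $Q(u^\perp)$ is a uniform $(p-1)$-dimensional subspace of that complement. Realize it as the range of a standard Gaussian matrix $G$ with blocks $G_0,G_1,G_2$ along the three parts. Write $d_S=-\lambda_nu+d_\perp$ with $d_\perp\perp u$, and write $Qd_\perp=-Gy$. With $a_n=(\lambda_n,1)^\top$ we have $q-Qd_S=Ua_n+Gy$. So $(\lambda_n,y)$ minimizes
\[
\|(I_n-\Pi)(Ua_n+Gy)\|^2=\|(I_2-B_n)^{1/2}a_n-B_n^{1/2}G_0y\|^2+\|G_1y\|^2 .
\]
Let $H=(G_1^\top G_1)^{-1}$. For given $\zeta_n=G_0y$, the best choice is $y=HG_0^\top(G_0HG_0^\top)^{-1}\zeta_n$. By (F2) and the independence of $G_0$ and $H$,
\[
G_0HG_0^\top\to\mu^{-1}I_2,\qquad nG_0H^2G_0^\top\to\frac{\phi\psi}{(\psi-\phi)^3}I_2 .
\]
Hence $(\lambda_n,\zeta_n)$ converges to the minimizer of the strictly convex quadratic $\|(I_2-B)^{1/2}a-B^{1/2}\zeta\|^2+\mu\|\zeta\|^2$. Minimizing over $\zeta$ gives
\[
\zeta=(\mu I_2+B)^{-1}\{B(I_2-B)\}^{1/2}a
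\]
and the value $\mu\,a^\top Aa$. Thus $\lambda_n\to-A_{12}/A_{11}=\lambda$. Since $y$ is independent of $G_2$,
\[
\|d_\perp\|^2=\sum_{k=0}^2\|G_ky\|^2\to\Big\{1+\mu+\frac{(1-\psi)\mu^2\phi\psi}{(\psi-\phi)^3}\Big\}\|\zeta\|^2=V .
\]

\paragraph{The loss}
By \eqref{eq:canon}, with $\kappa_n=\lambda_ns/\|\hat Y\|$,
\[
\hb^S-\beta=(1-\kappa_n)(b-\beta)-\kappa_n\beta+sM^{-1}d_\perp .
\]
We have $s^2/n\to\sigma^2(1-\phi)$ and $\|\hat Y\|^2/n\to\alpha^2+\sigma^2\phi$, so $\kappa_n\to\kappa$. By (F4), $\|b-\beta\|_\Sigma^2\to\sigma^2\phi/(1-\phi)$ and $\langle b-\beta,\beta\rangle_\Sigma\to0$.

Replacing $Q$ by $QO^\top$, where $O$ is orthogonal and $Ou=u$, preserves $S$ and rotates $d_\perp$. So given $T$, $\lambda_n$ and $\|d_\perp\|$, the direction of $d_\perp$ is uniform in $u^\perp$. The matrix $s^2M^{-1}\Sigma M^{-1}$ has the eigenvalues of $s^2(Z^\top Z)^{-1}$. By (F2), these are bounded w.h.p.\ and their average tends to $\sigma^2$. Hence $\|sM^{-1}d_\perp\|_\Sigma^2\to\sigma^2V$, and the cross terms involving $d_\perp$ vanish. This proves the limit.

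\paragraph{Strict improvement}
As $\theta\to0$, we have $B_{11}=O(\theta)$, $B_{12}\sim\theta^2/\pi$ and $B_{22}=O(\theta^3)$. From $A=(1+\mu)(\mu I_2+B)^{-1}-I_2$ we get $\lambda\sim\theta^2/\{\pi(1-\phi)\}$. Also $V\le K\,a^\top Ba=O(\theta^3)$. The limit therefore equals $(1-2\kappa)\sigma^2\phi/(1-\phi)+O(\theta^3)$, where $\kappa$ is positive and of order $\theta^2$. \qed

\end{document}
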